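\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tail}{\bar\Phi}

\begin{document}
\title[Non-Existence of the Emax MLE]{Non-Existence of the Emax MLE under
No Dose Effect: Sharp Lower Bounds and Extremal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum likelihood estimate (MLE) of the increasing, concave Emax
dose-response model may fail to exist, with a probability that depends on the
design. This study determines how small a non-adaptive design can make that
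probability when the errors are Gaussian and the true response is flat. Every
three-point design fails with probability above $3/4$. With $n$ observations at
freely chosen doses, the infimum of the failure probability has exact order
$(n\log^2 n\,\log\log n)^{-1/3}$. With $M$ distinct doses and unrestricted group
sizes, it has exact order $(2^M M^2\log M)^{-1/3}$. These infima are also the
minimax failure probabilities over Emax curves of bounded slope. If the design
must keep a fixed fraction of the local D-efficiency, the order becomes
$1/(\log n\,\log\log n)$. The cube roots come from a trade-off among the three
ways in which the best fit can leave the model.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The Emax model is a standard description of a response that rises with the dose
and then levels off \citep{Macdougall}. Its likelihood need not attain a
maximum. \citet{AFMT} explained this geometrically: a constant, a step or a
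straight line may fit the data better than every Emax curve. For three-point
designs they proved that the MLE exists when the sample means are increasing and
concave, and they studied the correction of \citet{Firth} for the other samples.
They noted that the probability of non-existence is positive for every design.
They left open how it behaves with more than three points, and in particular
whether merging two doses lowers it or raises it.

Other work is related. \citet{HJS} treat the existence of least squares estimates
for the Michaelis--Menten curve. \citet{Karvanen} chooses designs that help the
MLE exist for binary responses, and \citet{PP} give design criteria that protect
against global problems of estimability. \citet{GB} represent dose-response
models as curves on a sphere, following \citet{Hotelling}, to find the null
distribution of the likelihood ratio. We use that representation. Our interest is
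in where the likelihood is maximized, and in bounds that hold for all designs.

We consider a drug with no effect, Gaussian errors, and designs fixed before the
experiment. The flat response is one of the limit cases of \citeauthor{AFMT}, and
it limits any guarantee that is to cover arbitrarily weak effects. Put
\[
H(N)=N(\log N)^2\log\log N,\qquad N\ge3 .
\]
Table~\ref{tab} lists our results. Each order is established by a lower bound for
all designs in the class and a construction that matches it up to a constant
factor. We know of no earlier bound of this kind that is uniform over designs.
The results show that merging doses can act in either direction. They do not
describe a fixed nonzero effect, which is the setting in which \citeauthor{AFMT}
compare three-point designs.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Class of designs & Infimum of the failure probability\\
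\midrule
three doses & at least $3/4$\\
$n$ observations & order $H(n)^{-1/3}$\\
$M$ doses, any group sizes & order $H(2^M)^{-1/3}$\\
$M$ doses, equal group sizes & order $H(M)^{-1/3}$\\
$n$ observations, D-efficiency $\ge\epsilon$, $0<\epsilon<1$
 & order $1/(\log n\,\log\log n)$\\
\bottomrule
\end{tabular}
\caption{Non-existence of the MLE when the true response is flat.}\label{tab}
\end{table}

Section~\ref{sec:model} sets out the model and the three ways in which the MLE
fails. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:upper} constructs designs that match them.
Section~\ref{sec:concl} draws the practical consequences. Two estimates for the
Ornstein--Uhlenbeck process are proved in the appendix.

\section{Model and Notation}\label{sec:model}
We measure doses from the lowest admissible one, as in the reparametrization of
\citet[Section 2.2]{AFMT}. The model is $y_i=\eta(x_i,\btheta)+\varepsilon_i$,
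where
\[
\eta(x,\btheta)=\theta_0+\theta_1\frac{x}{x+\theta_2},\qquad
\theta_1>0,\quad\theta_2>0,\quad x\in[0,b].
\]
The errors are independent $N(0,\sigma^2)$ with $\sigma$ known, so the MLE is the
least squares estimate. A design $\xi$ is a list of doses $x_1\le\dots\le x_n$
with $M\ge3$ distinct values. Let
\[
q(\xi)=P(\text{the MLE does not exist})\quad\text{when the true mean is constant}.
\]
This probability depends on neither that constant nor $\sigma$, so we take
$y\sim N(0,I_n)$.

Let $I(\xi)=n^{-1}\sum_i\nabla\eta(x_i,\btheta)\nabla\eta(x_i,\btheta)^T$. At
$\theta_2=t_0$, the locally D-optimal design $\xi^*$ gives equal weight to $0$,
$x^*=bt_0/(b+2t_0)$ and $b$ \citep{Dette}. The D-efficiency of $\xi$ at $t_0$ is
$\{\det I(\xi)/\det I(\xi^*)\}^{1/3}$.

The letters $c$ and $C$ denote positive constants that may change from line to
line. They are absolute unless stated otherwise, and $A\asymp A'$ means
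$cA'\le A\le CA'$. We write $\varphi$, $\Phi$ and $\tail=1-\Phi$ for the standard
normal density, distribution function and tail, and $B$ for standard Brownian
motion. Finally, $U(\tau)=e^{-\tau}B(e^{2\tau})$ is the stationary
Ornstein--Uhlenbeck process, with covariance $e^{-|\tau-\tau'|}$.

\subsection{The Three Ways in which the MLE Fails}
We identify a function $f$ of the dose with the vector $(f(x_i))_{i\le n}$, and
write $f^c$ for that vector minus its average. For $0<t<\infty$ put
\[
g_t(x)=\frac{x}{x+t},\qquad \gamma(t)=\frac{g_t^c}{|g_t^c|},\qquad
X(t)=\ip{y}{\gamma(t)},\qquad \rho(s,t)=\ip{\gamma(s)}{\gamma(t)} .
\]
The curve $\gamma$ extends continuously to $[0,\infty]$. The vector
$\gamma(\infty)$ is a positive multiple of $x^c$. The vector $\gamma(0)$ is a
positive multiple of $(\one\{x>0\})^c$ if $x_1=0$, and of $(-1/x)^c$ if $x_1>0$.
Taking maxima over $[0,\infty]$, define
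\[
E_0=\{\max X\le0\},\qquad E_1=\{X(0)=\max X>0\},\qquad
E_2=\{X(\infty)=\max X>0\}.
\]
When $x_1=0$, the best fit on these events is a constant, a step and a line,
respectively.

\begin{proposition}\label{prop:fail}
Up to a Lebesgue null set, the MLE does not exist exactly on
\[
E=E_0\cup E_1\cup E_2=\big\{X(t)\le\max\{0,X(0),X(\infty)\}\text{ for all }t\big\}.
\]
If designs $\xi_k$ and $\xi$ have the same $n$, and $\gamma_k(t)\to\gamma(t)$ for
every $t\in[0,\infty]$, then $\limsup_k q(\xi_k)\le q(\xi)$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:fail}.]
For $\theta_2=t$, the infimum of the residual sum of squares is
$|y^c|^2-\max\{X(t),0\}^2$, and it is attained if and only if $X(t)>0$. Hence the
MLE exists if and only if $\max X$ is positive and attained in $(0,\infty)$.

The convex function $y\mapsto\max_t\ip{y}{\gamma(t)}$ is differentiable almost
everywhere, and where it is differentiable the maximizing vector is unique. Since
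$M\ge3$, no interior $\gamma(t)$ equals $\gamma(0)$ or $\gamma(\infty)$. This
proves the first claim. A vector $y$ that belongs to $E$ for infinitely many
$\xi_k$ belongs to $E$ for $\xi$, so Fatou's lemma gives the second.
\end{proof}

\begin{remark}\label{rem:three}
If $M=3$, then $\gamma$ lies in a plane, and the increasing concave data form the
open sector between $\gamma(0)$ and $\gamma(\infty)$. Since $\rho(0,\infty)>0$,
we get $q(\xi)=1-\arccos\rho(0,\infty)/(2\pi)>3/4$.
\end{remark}

\begin{remark}\label{rem:sym}
Multiplying all doses by a positive number leaves $E$ unchanged. For positive
doses we also have $g_{1/t}(1/x)=1-g_t(x)$. Thus the reflection
$(x,t,y)\mapsto(1/x,1/t,-y)$ preserves $X$ and exchanges $E_1$ with $E_2$.
\end{remark}

\section{Lower Bounds on the Probability of Non-Existence}\label{sec:lower}
Replacing a zero dose by $\delta\downarrow0$ keeps $n$ and $M$ fixed, and
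$\gamma$ and $I(\xi)$ converge. By Proposition~\ref{prop:fail}, it suffices to
prove lower bounds for positive doses. We assume $x_1>0$ throughout this section.

We use the inequality of \citet{Slepian}. If two centered Gaussian processes have
equal variances and the first has larger covariances, then the first is at least
as likely as the second to stay below any given boundary. In particular, if all
covariances are nonnegative, the probability of staying below a boundary on
several sets is at least the product of the separate probabilities. We call this
the \emph{product rule}. We also use the arcsine law: for $0<v_0\le v_1$,
\begin{equation}\label{eq:arcsine}
P(B\le0\text{ on }[v_0,v_1])=\frac1\pi\arcsin\sqrt{v_0/v_1}\ge\frac1\pi\sqrt{v_0/v_1}.
\end{equation}

\subsection{Geometry of the Model Curve}
Let $R_hf$ be the residual from regressing $f$ on $1$ and $h$. The Cauchy--Binet
formula gives
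\begin{equation}\label{eq:CB}
\begin{aligned}
\ip{f^c}{g^c}&=\frac1n\sum_{i<j}(f_i-f_j)(g_i-g_j),\\
\ip{R_hf}{R_hg}&=\frac{1}{n|h^c|^2}\sum_{i<j<k}D_{ijk}(f)D_{ijk}(g),
\end{aligned}
\end{equation}
where $D_{ijk}(f)$ is the determinant of $(1,h,f)$ at observations $i,j,k$. Hence
nondecreasing functions have nonnegative centered inner products, and $\rho>0$.
If $h$ is increasing, the residuals of two concave functions of $h$ have a
nonnegative inner product. For one concave and one convex function, the inner
product is nonpositive.

Put
\[
\rho_t=\rho(t,\infty),\qquad v(t)=\rho_t^{-2}-1,\qquad
W(t)=X(t)-\rho_tX(\infty)=\ip{y}{R_x\gamma(t)} .
\]
The process $W$ is independent of $X(\infty)$. Its covariances are nonnegative,
because every $g_t$ is concave.

\begin{lemma}\label{lem:corr}
For $0\le r\le s\le t\le\infty$ we have $\rho(r,t)\le\rho(r,s)\rho(s,t)$.
Consequently $v$ is nonincreasing, and $W(t)/\rho_t$ has the same variances as
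$B(v(t))$ and covariances at least as large.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:corr}.]
By continuity we may take $0<r<s<t<\infty$. With $z=g_s(x)$, we have
$g_r(x)=sz/\{r+(s-r)z\}$, which is concave in $z$. The same formula shows that
$g_t$ is convex in $z$. Therefore
\[
\rho(r,t)-\rho(r,s)\rho(s,t)=\ip{R_{g_s}\gamma(r)}{R_{g_s}\gamma(t)}\le0 .
\]
For $s\le t$ it follows that $\rho_s\le\rho_t$ and $\rho(s,t)\ge\rho_s/\rho_t$.
The covariance of $W(s)/\rho_s$ and $W(t)/\rho_t$ is
$\rho(s,t)/(\rho_s\rho_t)-1\ge v(t)$, with equality when $s=t$.
\end{proof}

\begin{lemma}\label{lem:X}
For $0\le s\le t\le\infty$ and $w\ge1$,
\begin{align}
P(X\le0\text{ on }[s,t])&\ge\rho(s,t)/\pi,\label{eq:Xneg}\\
P\big(\max\nolimits_{[s,t]}X>w\big)&\le C\{1-\log\rho(s,t)\}\,we^{-w^2/2},\label{eq:Xtail}\\
P(\max X>w)&\le Me^{-w^2/2}.\label{eq:XtailM}
\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:X}.]
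Put $\tau(r)=-\log\rho(s,r)$ for $r\in[s,t]$. By Lemma~\ref{lem:corr}, $\tau$ is
nondecreasing and $\rho(r,r')\ge e^{-|\tau(r)-\tau(r')|}$. Slepian's inequality
therefore compares $X$ with $U$ on $[0,\tau(t)]$, and \eqref{eq:arcsine} gives
\eqref{eq:Xneg}. By the reflection principle, $U$ exceeds $w$ on an interval of
length $w^{-2}$ with probability at most
$2\tail(we^{-1/w^2})\le Ce^{-w^2/2}/w$. Summing over at most $1+\tau(t)w^2$ such
intervals gives \eqref{eq:Xtail}.

Let $\ell$ be the length of $\gamma$. By Rice's formula, the expected number of
zeros of $X$ is $\ell/\pi$, and the expected number of upcrossings of $w$ is
$\ell e^{-w^2/2}/(2\pi)$ \citep[see][]{EK,Davies}. Now $X(t)$ is a positive
multiple of $-\sum_i y_i^c/(x_i+t)$. This rational function has at most $M$ poles,
all simple, and its residues sum to zero. Almost surely it has at most $M-2$
zeros, so $\ell\le\pi(M-2)$. Adding $P(X(0)>w)$ to the expected number of
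upcrossings gives \eqref{eq:XtailM}.
\end{proof}

The next lemma shows that each dose costs at most a factor of two.

\begin{lemma}\label{lem:count}
Let $Z$ be either $X$ or $W$, and let $0\le s\le t\le\infty$.
\begin{enumerate}
\item If $(s,t)$ contains $k$ distinct doses, then
$P(Z\le0\text{ on }[s,t])\ge c\,2^{-k}$.
\item If $0<s\le t<\infty$, then $P(Z\le0\text{ on }[s,t])\ge(s/t)^3/\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:count}.]
The case $s=t$ is clear. Otherwise, by continuity, it suffices to consider $Z(r)$
for $0<r<\infty$. We have
\[
g_r(x)=\int_0^\infty \one\{x>z\}\frac{r\,dz}{(z+r)^2}
=\int_0^\infty\min(x,z)\frac{2r\,dz}{(z+r)^3}.
\]
So $Z(r)$ is a positive multiple of $\int S(z)(z+r)^{-p}dz$. For $X$ we take $p=2$
and $S(z)=\ip{y}{(\one\{x>z\})^c}$. For $W$ we take $p=3$ and
$S(z)=\ip{y}{R_x\min(x,z)}$. In both cases $S$ vanishes outside $[x_1,x_n]$, and
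its covariances are nonnegative by \eqref{eq:CB}.

Consider $J(r)=\int S(z)\kappa_r(z)dz$. Suppose the kernels $\kappa_r\ge0$ are
pointwise ordered and satisfy $\kappa_r\le K\kappa_{r'}$ for all $r,r'$. The
covariance of $J(r)$ and $J(r')$ is then at least the smaller of their variances,
and the variances differ by a factor of at most $K^2$. Slepian's inequality and
\eqref{eq:arcsine} give
\begin{equation}\label{eq:kernel}
P(J(r)\le0\text{ for all }r)\ge1/(\pi K).
\end{equation}
The kernels $\{r/(z+r)\}^p$, $r\in[s,t]$, give part (2).

For part (1), split the integral at $s$ and $t$. On $z<s$ use the kernels
$\{r/(z+r)\}^p$, and on $z>t$ use $(z+r)^{-p}$. Both families satisfy
\eqref{eq:kernel} with $K=8$. Between doses, $S$ is constant or linear. The middle
integral is therefore nonpositive for all $r$ once at most $k+2$ specified values
of $S$ are nonpositive. The product rule gives the bound $2^{-k-2}(8\pi)^{-2}$.
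\end{proof}

\subsection{The Probability of a Maximum at an End of the Curve}
For $u\ge1$, let $t_2(u)$ be the smallest $t\in[0,\infty]$ with $v(t)\le u^{-2}$.
Symmetrically, let $t_1(u)$ be the largest $t$ with
$\rho(0,t)^{-2}-1\le u^{-2}$.

\begin{lemma}\label{lem:end}
There is an absolute constant $u_0\ge2$ such that, if $u\ge u_0$ and
$P(\max X>u-1/u)\le1/4$, then
\[
P(E_2)\ge c\,\tail(u)\,P\big(W\le0\text{ on }[t_2(u),\infty]\big).
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:end}.]
The event $E_2$ occurs if $X(\infty)\ge u$ and
\begin{equation}\label{eq:barrier}
W(t)\le u(1-\rho_t)\quad\text{for all }t.
\end{equation}
These two conditions are independent. The independence also gives, for any closed
interval $J$,
\begin{equation}\label{eq:WX}
P(\max\nolimits_JW>w)\le2P(\max\nolimits_JX>w),
\end{equation}
because $X\ge W$ when $X(\infty)\ge0$. We apply the product rule to
\eqref{eq:barrier} on four ranges.
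\begin{description}
\item[Range $v\le u^{-2}$] It suffices that $W\le0$.
\item[Range $u^{-2}\le v\le3$] Condition \eqref{eq:barrier} reads
$W/\rho_t\le u(\sqrt{1+v}-1)$, and the right side is at least $uv/3$. By
Lemma~\ref{lem:corr} and Brownian scaling, the probability is at least
$P(B(z)\le z/3\text{ for all }z\ge1)>0$.
\item[Range $u^{-2}\le\rho_t\le1/2$] It suffices that $W\le u/2$. The ends of
this range have correlation at least $u^{-2}$. By \eqref{eq:WX} and
\eqref{eq:Xtail}, the condition fails with probability at most
$C(1+\log u)ue^{-u^2/8}$, which is below $1/2$ if $u_0$ is large.
\item[Range $\rho_t\le u^{-2}$] It suffices that $W\le u-1/u$. By \eqref{eq:WX}
and the hypothesis, this has probability at least $1/2$.
\end{description}
The ranges cover $[0,\infty]$, since $v\ge3$ is equivalent to $\rho_t\le1/2$.
\end{proof}

\subsection{A Trade-off among the Three Failures}
Let $f_1$ and $f_2$ be $-1/x$ and $x$, each rescaled affinely to run from $0$ at
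$x_1$ to $1$ at $x_n$. Put $V_i=|f_i^c|^2$, so that $V_i\ge1/2$. When the doses
are widely spaced, $V_1$ and $V_2$ are roughly the sizes of the first and last
groups.

\begin{proposition}\label{prop:trade}
For all large $n$ there is a number $u_n$, with $u_n^2\asymp\log\log n$, such that
every design with $n$ positive doses satisfies
\[
P(E_0)\ge\frac{\sqrt{V_1V_2}}{\pi n},\qquad
P(E_i)\ge\frac{c}{u_n^2\log n}\min\Big\{1,\frac{u_n}{\sqrt{V_i}}\Big\},\quad i=1,2.
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:trade}.]
Let $e_j=(\one\{i>j\})_{i\le n}$ and $a_j=j(n-j)/n$ for $1\le j<n$. For $j\le k$
we have $\ip{e_j^c}{e_k^c}=j(n-k)/n$, which lies between $a_ja_k/n$ and
$\min(a_j,a_k)$. Write $f_1=\sum\alpha_je_j$ and $f_2=\sum\beta_je_j$, where
$\alpha$ and $\beta$ are probability vectors. Then $V_1\le\sum\alpha_ja_j$,
$V_2\le\sum\beta_ja_j$, and hence $\ip{f_1^c}{f_2^c}\ge V_1V_2/n$. Thus
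\begin{equation}\label{eq:rho}
\rho(0,\infty)\ge\sqrt{V_1V_2}/n\ge1/(2n),
\end{equation}
and \eqref{eq:Xneg} gives the bound on $P(E_0)$.

Let $u=u_n>u_0$ solve $ue^{-u^2/2}=c_1/\log n$. If the absolute constant $c_1$ is
small, \eqref{eq:Xtail} and \eqref{eq:rho} verify the hypothesis of
Lemma~\ref{lem:end}. Also $u^2\asymp\log\log n$ and
$\tail(u)\asymp1/(u^2\log n)$. By Remark~\ref{rem:sym}, it remains to prove
\begin{equation}\label{eq:near}
P\big(W\le0\text{ on }[t_2(u),\infty]\big)\ge c\min\{1,u/\sqrt{V_2}\}.
\end{equation}

\smallskip\noindent\textbf{Case when no dose lies in $[4x_1,x_n/4]$.}
Then $[0,\infty]$ is covered by $[x_1,4x_1]$, $[x_n/4,x_n]$ and at most three
intervals with no interior dose. Lemma~\ref{lem:count} and the product rule give
$P(W\le0\text{ everywhere})\ge c$.

\smallskip\noindent\textbf{Case when some dose lies in $[4x_1,x_n/4]$.}
Let $d$ be the largest such dose. The same argument gives
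$P(W\le0\text{ on }[d,\infty])\ge c$, so we may assume $t_2(u)<d$.

Take one observation at each of $x_1$, $d$ and $x_n$. There $f_2$ has values
$(0,\beta,1)$ with $\beta\le1/4$. After an affine rescaling, $g_d$ has values
$(0,G,1)$. Since $g_d(x_1)\le1/5$, $g_d(d)=1/2$ and $g_d(x_n)<1$, we have
$G\ge3/8$. The contrast $(G-1,1,-G)$ is orthogonal to $1$ and $g_d$. Its squared
norm is at most $2$, and its inner product with $f_2$ is $\beta-G\le-1/8$. Hence
\[
v(d)\ge1-\rho_d^2=|R_{g_d}f_2|^2/V_2\ge1/(128V_2).
\]
On $[t_2(u),d]$, the function $v$ takes values in $[v(d),u^{-2}]$. By
Lemma~\ref{lem:corr} and \eqref{eq:arcsine}, $W\le0$ on this interval with
probability at least $u\sqrt{v(d)}/\pi$. The product rule gives \eqref{eq:near}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\xi$ be any design with $n$ observations at $M\ge3$ distinct doses in
$[0,b]$. Then:
\begin{enumerate}
\item $q(\xi)\ge c\,H(2^M)^{-1/3}$;
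\item $q(\xi)\ge c\,H(n)^{-1/3}$;
\item if $\xi$ has D-efficiency at least $\epsilon>0$ at $t_0$, then
$q(\xi)\ge c'/(\log n\,\log\log n)$, where $c'>0$ depends only on $\epsilon$,
$t_0$ and $b$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:lower}.]
(1) Take $u^2=2\log M+C$ with $C$ large. By \eqref{eq:XtailM},
Lemma~\ref{lem:end} applies, and $\tail(u)\asymp1/(M\sqrt{\log M})$. Write
$t_i=t_i(u)$. By \eqref{eq:Xneg}, $X$ is nonpositive on each of $[0,t_1]$ and
$[t_2,\infty]$ with probability at least $1/(\pi\sqrt2)$. If $t_1\ge t_2$, the
product rule gives $P(E_0)\ge c$ and we are done.

Otherwise let $k_1$, $k_0$ and $k_2$ count the distinct doses in $(0,t_1)$,
$(t_1,t_2)$ and $(t_2,\infty)$. Lemmas~\ref{lem:count} and~\ref{lem:end}, with
Remark~\ref{rem:sym}, give
\[
P(E_0)\ge c\,2^{-k_0},\qquad P(E_i)\ge c\,2^{-k_i}/(M\sqrt{\log M}),\quad i=1,2.
\]
Since $k_0+k_1+k_2\le M$,
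\[
q(\xi)^3\ge P(E_0)P(E_1)P(E_2)\ge c/(2^MM^2\log M).
\]

(2) Part (1) covers bounded $n$, here and in part (3). For large $n$ we use
Proposition~\ref{prop:trade}. If some $V_i\le u_n^2$, then
$q(\xi)\ge c/(u_n^2\log n)$, which is more than we need. Otherwise $V_1$ and $V_2$
cancel in the product of the three bounds, and
\[
q(\xi)^3\ge c/(n\,u_n^2\log^2n)\ge c/H(n).
\]

(3) In this part the constants may depend on $\epsilon$, $t_0$ and $b$. Take
$\theta_1=1$, and let $\Delta_{ijk}=(x_j-x_i)(x_k-x_i)(x_k-x_j)$. Since
$\nabla\eta$ is smooth on $[0,b]$, its determinant at observations $i<j<k$ is at
most $C\Delta_{ijk}$ in absolute value. The Cauchy--Binet formula and the
efficiency assumption give $\sum\Delta_{ijk}^2\ge cn^3$.

The determinant of $(1,x,g_{t_0})$ at these observations has absolute value
\[
\frac{t_0\Delta_{ijk}}{(x_i+t_0)(x_j+t_0)(x_k+t_0)}\ge c\Delta_{ijk}.
\]
So \eqref{eq:CB} yields $|R_xg_{t_0}|^2\ge cn$. As $|g_{t_0}^c|^2\le n$, we obtain
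$v(t_0)\ge c$, and thus $t_2(u_n)\ge t_0$ for large $n$. Apply
Lemma~\ref{lem:count} on $[t_0,\max(t_0,b)]$ and $[\max(t_0,b),\infty]$ to get
$P(W\le0\text{ on }[t_0,\infty])\ge c$. Lemma~\ref{lem:end} now gives
$q(\xi)\ge c\,\tail(u_n)\ge c/(\log n\,\log\log n)$.
\end{proof}

\section{Designs that Match the Lower Bounds}\label{sec:upper}
Widely spaced doses turn the Emax curves into steps. The standardized steps
$\ip{y}{e_j^c}/|e_j^c|$, $1\le j<n$, have the joint law of $U(\tau(j))$, where
\[
\tau(j)=\tfrac12\log\{j/(n-j)\},
\]
as a comparison of covariances shows. This time change is familiar from the study
of normalized sums \citep{DE}.

Put $n_j$ observations at the dose $d_j=bK^{j-M}$, $1\le j\le M$. Let
$F_j=n_1+\dots+n_j$, and let $X_j=U(\tau(F_j))$, $1\le j<M$, be the standardized
step after group $j$. Let $X^*$ be the largest value of any unit-variance
nonnegative combination of two consecutive $X_j$.

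As $K\to\infty$, we have $X(0)\to X_1$ and $X(\infty)\to X_{M-1}$. For
$0<\lambda<1$ and $t=d_j(1-\lambda)/\lambda$, the function $g_t$ tends to $0$ on
the groups below $j$, to $\lambda$ on group $j$, and to $1$ on the groups above.
So the combinations that define $X^*$ are limits of values of $X$.
Proposition~\ref{prop:fail} and Fatou's lemma give
\begin{equation}\label{eq:limit}
\limsup_{K\to\infty}q(\xi)\le P(X^*\le0)+P(X^*=X_1>0)+P(X^*=X_{M-1}>0).
\end{equation}
The same holds if $d_1$ is replaced by $0$.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item For every $M\ge3$, some design with $M$ distinct doses has
$q(\xi)\le C\,H(2^M)^{-1/3}$.
\item For every $n\ge3$, some design with $n$ observations has
$q(\xi)\le C\,H(n)^{-1/3}$.
\item For every $t_0>0$ there are designs $\xi_n$ with $n$ observations whose
D-efficiency at $t_0$ tends to $1$, and for which
$q(\xi_n)\le C/(\log n\,\log\log n)$.
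\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:upper}.]
We may assume that $M$ and $n$ are large.

(1) Write $M-1=2k+l$, choosing $l$ so that $2^l\asymp H(2^M)^{1/3}$. Then
$l\asymp M$. Any positive values of the $M-2$ gaps
$\delta_j=\tau(F_{j+1})-\tau(F_j)$ can be approximated arbitrarily well with
integer group sizes. We can therefore take a sequence of group sizes along which:
\begin{itemize}
\item $\delta_k\to0$, and $\delta_j/\delta_{j+1}\to0$ for $j<k$;
\item the middle $l-1$ gaps tend to infinity;
\item the last $k$ gaps satisfy the first condition in reverse order.
\end{itemize}
Write $X_1=Z_1$ and $X_{j+1}=e^{-\delta_j}X_j+(1-e^{-2\delta_j})^{1/2}Z_{j+1}$,
with independent standard normal $Z_j$. Along the sequence,
\[
\frac{X_{j+1}-X_1}{\sqrt{2\delta_j}}\to Z_{j+1}\ \ (j\le k),\qquad
X_{k+1}\to Z_1,\qquad X_{k+i}\to Z_{k+i}\ \ (2\le i\le l).
\]
By Fatou's lemma, $\limsup P(X^*\le0)\le2^{-l}$.

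In the limit, the event $\{X^*=X_1>0\}$ requires $Z_2,\dots,Z_{k+1}\le0$ and
$Z_1=u\ge0$. It also requires that no consecutive pair among
$Z_{k+2},\dots,Z_{k+l}$ lie in the positive quadrant with norm above $u$. A given
pair does so with probability $e^{-u^2/2}/4$. Using
$\lfloor(l-1)/2\rfloor$ disjoint pairs, we obtain
\[
\limsup P(X^*=X_1>0)\le2^{-k}\int_0^\infty\varphi(u)\exp\{-cl\,e^{-u^2/2}\}\,du
\le\frac{C\,2^{-k}}{l\sqrt{\log l}}.
\]
For the last step, the range $u\le\sqrt{\log l}$ contributes at most
$e^{-c\sqrt l}$ to the integral. On the remaining range, use
$\varphi(u)\le u\varphi(u)/\sqrt{\log l}$ and substitute $z=e^{-u^2/2}$.

Time reversal gives the same bound at the other end. Finally,
\[
2^{-k}/(l\sqrt{\log l})\asymp2^{l/2}H(2^M)^{-1/2}\asymp2^{-l},
\]
so \eqref{eq:limit} proves the claim.

(2) Let $m=\lceil nH(n)^{-1/3}\rceil$. Give the first and last groups $m$
observations each, and every other group one observation. The $X_j$ are then the
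values of $U$ on the grid $\tau(m),\tau(m+1),\dots,\tau(n-m)$. This grid has
length $T=\log\{(n-m)/m\}\asymp\log n$, and its gaps are at most $1/m$.

The event that $U(\tau(j))\le0$ for all $1\le j<n$ says that all partial sums of
$y^c$ are nonnegative. Almost surely exactly one cyclic shift of $y^c$ has this
property \citep{Spitzer}, so the event has probability $1/n$. By
\eqref{eq:arcsine}, its restrictions to $j\le m$ and to $j\ge n-m$ each have
probability at least $1/(\pi\sqrt{2m})$. The product rule therefore gives
\[
P(X^*\le0)\le2\pi^2m/n .
\]
Shift the grid to start at $0$. Apply Lemma~\ref{lem:A1} with $h=1/m$, and then
Lemma~\ref{lem:A2} with $\zeta=X_1$, $p=1$ and $\kappa=C/\sqrt m$. This gives
\[
P(X^*=X_1>0)\le\frac{C}{\sqrt m\,T\sqrt{\log T}}+3e^{-T^2/2}\le C\,H(n)^{-1/3}.
\]
The other end is symmetric, and \eqref{eq:limit} proves the claim.

(3) Put $\lfloor n/3\rfloor$ observations at each of $x^*$ and $b$. Put the other
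$\nu=n-2\lfloor n/3\rfloor$ observations at the distinct doses $x^*K^{-j}$,
$1\le j\le\nu$. If $K=K(n)$ is large enough, then $I(\xi_n)\to I(\xi^*)$.

For fixed $n$, let $K\to\infty$. The steps $U(\tau(j))$, $j\le\nu$, are limits of
values of $X$. Also $X(0)\to\zeta_1=U(\tau(1))$, and $X(\infty)$ tends to a
unit-variance combination $\zeta_2$ of $U(\tau(\nu))$ and
$U(\tau(\nu+\lfloor n/3\rfloor))$. With $G=\{\tau(j):n^{2/3}\le j\le\nu\}$,
Fatou's lemma gives
\[
\limsup_{K\to\infty}q(\xi_n)\le\sum_{i=1,2}P\big(\max\nolimits_GU\le\max(\zeta_i,0)\big).
\]
The grid $G$ has length $T\asymp\log n$ and gaps at most $n^{-2/3}$. The variable
$\zeta_1$ depends on times before $G$, and $\zeta_2$ on times from the end of $G$
onward. Apply Lemma~\ref{lem:A2} with $p=0$, $\kappa=1$ and $A$ the whole space,
reversing time for $\zeta_2$. Each term is at most $C/(T\log T)$.
\end{proof}

\begin{corollary}\label{cor:equal}
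Among designs with $M$ distinct doses and equal group sizes,
$\inf q(\xi)\asymp H(M)^{-1/3}$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:equal}.]
Passing to group means reduces the problem to $n=M$, and
Theorem~\ref{thm:lower}(2) gives the lower bound. For the upper bound, take the
design of Theorem~\ref{thm:upper}(2) with positive doses. Split its two large
groups into distinct, arbitrarily close doses, and apply
Proposition~\ref{prop:fail}.
\end{proof}

\begin{corollary}\label{cor:minimax}
Fix $\sigma$ and $L>0$, and let $\Theta_L$ be the set of Emax parameters with
initial slope $\theta_1/\theta_2\le L$. Over the designs with $n$ observations,
and also over the designs with $M$ distinct doses,
\[
\inf_\xi\ \sup_{\btheta\in\Theta_L}P_{\btheta}(\text{the MLE does not exist})=\inf_\xi q(\xi).
\]
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:minimax}.]
Letting $\theta_1\downarrow0$ shows that the supremum is at least $q(\xi)$.
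Conversely, multiply all doses by $\lambda\downarrow0$. The event $E$ does not
change, and the mean vector is within $\sqrt n\,L\lambda b$ of a constant vector.
Hence $P_{\btheta}(E)\to q(\xi)$ uniformly on $\Theta_L$.
\end{proof}

\begin{remark}
The lower bounds extend to weak effects. If the true mean vector is $\mu$, the
Neyman--Pearson lemma gives
$P_\mu(E)\ge\Phi\{\Phi^{-1}(q(\xi))-|\mu^c|/\sigma\}$. So the failure probability
is at least $n^{-1/3-o(1)}$ whenever $|\mu^c|^2/\sigma^2=o(\log n)$.
\end{remark}

\begin{remark}
The effect of merging doses is not monotone. With one observation at each of $n$
doses in geometric progression of ratio $K\ge2$, we have $V_2\le C$. By
Proposition~\ref{prop:trade}, $q\ge c/(\log n\,\log\log n)$. For large $K$,
merging the lowest $m$ doses and the highest $m$ doses, with $m$ as in the proof
of Theorem~\ref{thm:upper}(2), lowers $q$ to order $H(n)^{-1/3}$. Merging further,
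down to three doses, raises it above $3/4$.
\end{remark}

\section{Practical Guidelines and Conclusions}\label{sec:concl}
The results suggest the following points for experiments in which the drug may be
inactive.
\begin{itemize}
\item The analysis plan needs an alternative to the MLE. Under a flat response, a
three-point design fails more than three times in four. A design that keeps a
fixed D-efficiency can reduce the failure probability only logarithmically in $n$.
\item The existence of the MLE is not evidence of a dose effect. By
Theorem~\ref{thm:upper}(3), an asymptotically D-optimal design can produce a
finite MLE from pure noise with probability tending to one.
\item The extremal designs mark the limit of what design can do, and we do not
propose them for trials. They use very large dose ratios, and unbounded ratios
are necessary. If the positive doses span a ratio of at most $R$, then
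Lemma~\ref{lem:count} and the product rule give $q\ge cR^{-3}$ for every $n$.
\end{itemize}
We have not determined the leading constants, and we have not treated designs
that choose new doses from earlier responses.

\appendix
\section{Auxiliary results}
Both lemmas concern the stationary Ornstein--Uhlenbeck process $U$ on a finite
grid $G\subset[0,T]$ that contains $0$ and $T$. We assume that $T$ exceeds a large
absolute constant.

\begin{lemma}\label{lem:A1}
Suppose the gaps of $G$ are at most $h\le1$. Let $A$ be the event that $U(0)>0$
and $U\le U(0)$ on $G\cap[0,2]$. Then $P(A\mid U(0)=u)\le C\sqrt h\,(1+u)$ for
$u>0$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:A1}.]
We may assume $u\sqrt h\le1$. Given $U(0)=u$, we can write
$U(\tau)=e^{-\tau}\{u+B(v)\}$ with $v=e^{2\tau}-1$. The inequality $U(\tau)\le u$
implies $Q(v):=B(v)-uv/2\le0$. Let $v_1<\dots<v_J$ correspond to the grid points
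in $(0,2]$, and put $v_0=0$. Then $v_J\ge1$ and $v_j-v_{j-1}\le Ch$.

Let $A'$ be the event that $Q(v_j)\le0$ for all $j$. Off $A'$, let $\nu$ be the
first $v_j$ with $Q(v_j)>0$. Optional stopping for the martingale $e^{uQ}$ gives
\[
\mathrm{E}\big[1-e^{uQ(v_J)};A'\big]=\mathrm{E}\big[e^{uQ(\nu)}-1;\text{not }A'\big].
\]
Given $\nu=v_j$ and the earlier values, $Q(\nu)$ is a normal variable conditioned
to be positive. Before conditioning, its mean is nonpositive and its variance is
at most $Ch$. By monotonicity of the likelihood ratio, it is stochastically
smaller than $\sqrt{Ch}\,|Z|$ with $Z$ standard normal. So the right side is at
most $Cu\sqrt h$.

The integrand on the left is nonnegative on $A'$, and it is at least $1-e^{-u}$
when $B(v_J)\le-1$. By the product rule, the left side is at least
$(1-e^{-u})\Phi(-1)P(A')$. Since $u/(1-e^{-u})\le1+u$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:A2}
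Suppose the gaps of $G$ are at most $T^{-2}$. Let the standard normal variable
$\zeta$ and the event $A$ be determined by $\{U(\tau):\tau\le2\}$. Suppose that
$P(A\mid\zeta=u)\le\kappa\{1+\max(u,0)\}^p$, where $p\in\{0,1\}$. Then
\[
P\big(A,\ \max\nolimits_GU\le\max(\zeta,0)\big)\le C\kappa\,T^{-1}(\log T)^{p/2-1}+3e^{-T^2/2}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:A2}.]
Fix $1\le u\le T$ and a window $J\subset[0,T]$ of length $T/5$. Choose at least
$cTu^2$ points of $G\cap J$, with consecutive spacings in $[u^{-2},2u^{-2}]$. Let
$N$ count the chosen points at which $U>u$, so that
$\mathrm{E}N\ge cTu^2\tail(u)$.

Consider two such points at distance $d$, with correlation $r=e^{-d}$. If $d\le1$,
then $U$ exceeds $u$ at both with probability at most
\[
\tail\big(u\sqrt{2/(1+r)}\big)\le\tail(u)e^{-u^2d/8},
\]
because $\tail(z)e^{z^2/2}$ is decreasing. If $d>1$, the identity of
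\citet{Plackett} shows that the covariance of the two indicators is
\[
\int_0^r\frac{e^{-u^2/(1+z)}}{2\pi\sqrt{1-z^2}}\,dz\le Ce^{-d}e^{-2u^2/3}.
\]
For a fixed first point, these bounds sum to at most
$C\tail(u)+Cu^2e^{-2u^2/3}\le C\tail(u)$. Hence
$\operatorname{Var}N\le C\,\mathrm{E}N$, and Chebyshev's inequality gives
\begin{equation}\label{eq:window}
P(U\le u\text{ on }G\cap J)\le f(u):=\min\{1,\ Ce^{u^2/2}/(Tu)\}.
\end{equation}

Suppose $J$ starts at least $T/5$ after a time $s$, and $|U(s)|\le T$. Given the
process up to time $s$, its law on $J$ is within $CTe^{-T/5}$ of the stationary
law in total variation. Since $f\ge c/T$, the bound \eqref{eq:window} also holds
conditionally, after enlarging the constant in $f$.

Apply this at the level $u=\max(\zeta,1)$, first to $J=[4T/5,T]$ with $s=3T/5$,
and then to $J=[2T/5,3T/5]$ with $s=2$. The event that one of $\zeta$, $|U(2)|$
and $|U(3T/5)|$ exceeds $T$ has probability at most $3e^{-T^2/2}$. Apart from this
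term, the probability in the lemma is at most
\[
\kappa\int\{1+\max(u,0)\}^p\,f(\max(u,1))^2\,\varphi(u)\,du .
\]
Let $u_*>1$ solve $ue^{-u^2/2}=1/T$, so that $u_*^2\asymp\log T$. The range
$u\le1$ contributes at most $C/T^2$ to the integral. The other two ranges
contribute at most
\[
\frac{C}{T^2}\int_1^{u_*}u^{p-2}e^{u^2/2}du+C\int_{u_*}^\infty u^pe^{-u^2/2}du
\le\frac{Cu_*^{p-2}}{T}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem[Aletti et al.(2025)]{AFMT} Aletti, G., Flournoy, N., May, C. and Tommasi,
C. (2025). Maximum likelihood estimation under the Emax model: existence, geometry
and efficiency. \emph{Statistical Papers} 66, 106. arXiv:2401.00354.
\bibitem[Darling and Erd\H{o}s(1956)]{DE} Darling, D. A. and Erd\H{o}s, P. (1956).
A limit theorem for the maximum of normalized sums of independent random
variables. \emph{Duke Math. J.} 23, 143--155.
\bibitem[Davies(1977)]{Davies} Davies, R. B. (1977). Hypothesis testing when a
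nuisance parameter is present only under the alternative. \emph{Biometrika} 64,
247--254.
\bibitem[Dette et al.(2010)]{Dette} Dette, H., Kiss, C., Bevanda, M. and Bretz, F.
(2010). Optimal designs for the emax, log-linear and exponential models.
\emph{Biometrika} 97, 513--518.
\bibitem[Edelman and Kostlan(1995)]{EK} Edelman, A. and Kostlan, E. (1995). How
many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.} 32,
1--37.
\bibitem[Firth(1993)]{Firth} Firth, D. (1993). Bias reduction of maximum
likelihood estimates. \emph{Biometrika} 80, 27--38.
\bibitem[Gutjahr and Bornkamp(2017)]{GB} Gutjahr, G. and Bornkamp, B. (2017).
Likelihood ratio tests for a dose-response effect using multiple nonlinear
regression models. \emph{Biometrics} 73, 197--205. arXiv:1510.06253.
\bibitem[Hadeler et al.(2007)]{HJS} Hadeler, K. P., Juki\'c, D. and Sabo, K.
(2007). Least-squares problems for Michaelis--Menten kinetics. \emph{Math. Methods
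Appl. Sci.} 30, 1231--1241.
\bibitem[Hotelling(1939)]{Hotelling} Hotelling, H. (1939). Tubes and spheres in
$n$-spaces, and a class of statistical problems. \emph{Amer. J. Math.} 61,
440--460.
\bibitem[Karvanen(2008)]{Karvanen} Karvanen, J. (2008). Efficient initial designs
for binary response data. \emph{Statistical Methodology} 5, 462--473.
arXiv:math/0611017.
\bibitem[Macdougall(2006)]{Macdougall} Macdougall, J. (2006). Analysis of
dose-response studies: Emax model. In N. Ting (ed.), \emph{Dose Finding in Drug
Development}. Springer.
\bibitem[P\'azman and Pronzato(2014)]{PP} P\'azman, A. and Pronzato, L. (2014).
Optimum design accounting for the global nonlinear behavior of the model.
\emph{Ann. Statist.} 42, 1426--1451.
\bibitem[Plackett(1954)]{Plackett} Plackett, R. L. (1954). A reduction formula for
normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\bibitem[Slepian(1962)]{Slepian} Slepian, D. (1962). The one-sided barrier problem
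for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.
\bibitem[Spitzer(1956)]{Spitzer} Spitzer, F. (1956). A combinatorial lemma and its
application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 323--339.
\end{thebibliography}
\end{document}
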